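# The limits of testing whether an intervention preserves confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal framework for distribution generalization of Christiansen, Pfister, Jakobsen, Gnecco and Peters, guarantees for interventions on the covariates rely on these interventions removing or preserving the hidden confounding. The authors ask whether this can be tested. We determine how well any test can do, given $n$ training observations and $n$ labelled test observations with $d$ covariates.

Preservation of confounding amounts to Blackwell's order between two residual distributions. Without smoothness, no valid test has power against any alternative with atomless covariate noise. Suppose instead that the residual densities are bounded, are supported in a fixed cube and lie in a sufficiently large Sobolev ball of order $s$. Suppose also that the structural functions are known or accurately estimated. We prove that, if $d\ge2$ or $s\le 1/2$, the minimax separation rate in total variation is, up to constants,

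$$
\Big(\frac{(\log n)^{1-\beta}}{n}\Big)^{s/(2s+d+\beta)},\qquad \beta=\max\Big\{\frac12,\frac{2s}{2s+1}\Big\}.
$$

For $d=1$ and $s>1/2$, our bounds differ by a factor $(\log n)^{3/2}$. The lower bounds come from a parity construction and from linear codes. The upper bound is attained by a test that solves two convex programs.

## 1 Introduction

A prediction model can only be guaranteed to work under a change of distribution if that change is restricted. Christiansen et al. [10] describe such restrictions by interventions in a structural causal model with hidden confounders. They show that arbitrary interventions on the covariates can make generalization impossible [10, Proposition 4.2], and they single out two types that avoid this problem. A *confounding-removing* intervention makes the covariates independent of the hidden variables. A *confounding-preserving* intervention may depend on the hidden variables, but only through the original noise term of the covariates. The guarantees in [10, Propositions 4.3–4.6] require that at least one intervention is of the first type, or that all are of the second.

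In their discussion, the authors ask for empirical tests of whether an intervention is of the first type, of the second, or of neither [10, Section 6]. Such a test would turn their assumption into something that can be checked. For the first type, one tests independence between covariates and residuals. The second type is a much larger hypothesis, because the intervention may process the original noise in an arbitrary, randomized way.

In this work, we find the minimax separation rate of the second problem over Sobolev classes. The result includes the logarithmic factor, except for a single covariate with smoothness above $1/2$. The problem is polynomially harder than independence testing and polynomially easier than estimating the densities. The source of the difficulty changes at smoothness $1/2$.

### 1.1 Further related work

Anchor regression [18] and boosted control functions [12] protect against shifts induced by exogenous variables. Such shifts preserve confounding by assumption.

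Garblings and their approximate version are due to Blackwell [4] and Le Cam [15]. Our hypothesis says that a certain Markov chain *can be constructed* from two separately observed pairs of variables. This differs from conditional independence testing, where all three variables are observed together. Our first impossibility result follows the idea of Shah and Peters [19] for that problem. Minimax rates for independence testing over Sobolev balls are given in [1].

The closest lower bounds concern convex null hypotheses, such as positivity of a signal [13] or membership in an orthant [5]. They match moments coordinate by coordinate, as in [16, 8], and leave logarithmic gaps. None of these works gives a separation rate for Blackwell's order. We use their technique only for $d=1$ and $s>1/2$.

Our two sharp constructions borrow ideas from other areas. Matching the moments of multiplicities appears in property testing [17], and hidden correspondences between noisy vectors are studied in database alignment [11]. The use of linear codes to imitate independent bits is classical [2]. The exponent that we find for $s>1/2$ is related to the entropy of convex hulls with few extreme points [3].

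### 1.2 Contribution and structure

We make three contributions. (1) We characterize the test distributions that confounding-preserving interventions can generate (Section 2). (2) We prove that testing is impossible without regularity, and we give lower bounds under Sobolev smoothness (Section 3). (3) We construct a test that matches these bounds up to constants if $d\ge2$ or $s\le1/2$, and that allows for estimated structural functions (Section 4). Appendix A collects the tools for the lower bounds. The propositions are proved in Appendix B.

## 2 Framework

### 2.1 Model

As in [10], a model $M$ for a response $Y\in\mathbb R$, covariates $X\in\mathbb R^d$, exogenous variables $A$ and hidden variables $H$ has the form

$$
X:=g(A)+\xi_X,\qquad Y:=f(X)+\xi_Y,\qquad \xi_X=h_2(H,\varepsilon_X),\quad \xi_Y=h_1(H,\varepsilon_Y).
$$

The variables $A,H,\varepsilon_X,\varepsilon_Y$ are independent, and $\xi_X,\xi_Y$ have mean zero. We fix $f$, $g$ and the law of $A$, and treat them as known until Section 4. This only strengthens the lower bounds. The functions $h_1,h_2$ and the remaining noise distributions are unknown.

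### 2.2 Interventions

An intervention $i$ on $X$ replaces the assignment of $X$ by a measurable function of $(A,H,\varepsilon_X,I)$, where $I$ is independent noise. The resulting model is denoted by $M(i)$. The intervention is *confounding-removing* if it makes $X$ independent of $H$. It is *confounding-preserving* if it has the form $X:=\varphi(A,g(A),\xi_X,I)$.

Let $P$ be the law of $(\xi_X,\xi_Y)$ under $M$, and let $Q$ be the law of $(X,\xi_Y)$ under $M(i)$. Both are laws of observable residuals, and they have the same last marginal. For a Markov kernel $K$ on $\mathbb R^d$, the distribution

$$
KP(dx,du):=\int_{v\in\mathbb R^d} K(dx\mid v)\,P(dv,du)
$$

is called a *garbling* of $P$.

**Proposition 2.1 (Confounding-preserving interventions are garblings).** *For a model $M$ and an intervention $i$ on $X$, the following are equivalent.*

*(a) Some confounding-preserving intervention on $M$ induces the same law of $(X,Y)$ as $M(i)$.*

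*(b) $Q$ is a garbling of $P$.*

*(c) In every model with the same $f$, $g$ and observational distribution as $M$, some intervention on $X$ induces the same law of $(X,Y)$ as $M(i)$.*

*These conditions also hold if $i$ is confounding-removing.*

A basic route to generalization is to identify the test distribution from the training distribution [10, Proposition 4.1]. By (c), when the noise structure is unrestricted, this route reaches no test distributions beyond the confounding-preserving ones.

### 2.3 Testing the type of an intervention

We observe $n$ i.i.d. copies of $(X,Y,A)$ from $M$ and, independently, $n$ i.i.d. copies of $(X,Y)$ from $M(i)$. We measure the size of a violation by

$$
\Delta(P,Q):=\inf_K \mathrm{TV}(Q,KP),
$$

a version of Le Cam's deficiency. By Proposition 2.1, this is the total variation distance from the test distribution to those generated by confounding-preserving interventions. In particular, for every loss with values in $[0,1]$, the risk under $i$ exceeds the worst-case risk over such interventions by at most $\Delta$.

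Let $\|p\|_{(s)}^2:=\int(1+|\zeta|^2)^s|\mathcal Fp(\zeta)|^2d\zeta$, where $\mathcal F$ is the unitary Fourier transform. Let $\mathcal S$ be the set of probability densities on $\mathbb R^{d+1}$ that vanish outside $[-1,1]^{d+1}$ and satisfy $\|p\|_\infty\le L$ and $\|p\|_{(s)}\le L$. Throughout, $s>0$ and $L\ge L_0(s,d)$, with $L_0$ specified in Appendix A.

**Assumption 1 (Smooth residual densities).** *$P$ and $Q$ have densities $p,q\in\mathcal S$.*

The densities need not be bounded from below, and the intervention itself need not be smooth.

**Definition 2.2 (Minimax testing error).** Among the pairs $(M,i)$ satisfying Assumption 1, let $\mathsf H_0$ contain those in which $i$ is confounding-preserving or confounding-removing. Let $\mathsf H_1(\epsilon)$ contain those with $\Delta(P,Q)\ge\epsilon$. With the infimum ranging over all tests $\chi$, set

$$
\mathcal R_n(\epsilon):=\inf_\chi\Big\{\sup_{\mathsf H_0}\mathbb P(\chi=1)+\sup_{\mathsf H_1(\epsilon)}\mathbb P(\chi=0)\Big\}.
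$$

The following theorem combines Propositions 3.2, 3.3 and 4.1.

**Theorem 2.3 (Minimax separation rate).** *Let*

$$
\beta:=\max\Big\{\frac12,\frac{2s}{2s+1}\Big\},\qquad r_n:=\Big(\frac{(\log n)^{1-\beta}}{n}\Big)^{s/(2s+d+\beta)}.
$$

*There are $c,C>0$, depending only on $(s,d,L)$, such that, as $n\to\infty$,*

*(i) $\mathcal R_n(Cr_n)\to0$;*

*(ii) $\mathcal R_n(cr_n)\to1$ if $d\ge2$ or $s\le1/2$;*

*(iii) $\mathcal R_n(cr_n(\log n)^{-3/2})\to1$ if $d=1$ and $s>1/2$.*

Table 1 compares $r_n$ with two benchmarks.

| task | rate | for $s=1$, $d=2$ |
|---|---|---|
| testing independence of $X$ and $\xi_Y$ (in $L^2$, see [1]) | $n^{-s/(2s+(d+1)/2)}$ | $n^{-2/7}$ |
| testing preservation of confounding | $r_n$ | $n^{-3/14}(\log n)^{1/14}$ |
| plugging density estimates into $\Delta$ | $n^{-s/(2s+d+1)}$ | $n^{-1/5}$ |

*Table 1: Attainable rates under Assumption 1.*

## 3 Lower bounds

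### 3.1 Impossibility of testing without constraints on the noise

We first show that some regularity is needed.

**Proposition 3.1 (Impossibility of testing without smoothness).** *Fix $n$. Suppose that a test rejects with probability at most $\alpha$ for every model and every confounding-preserving intervention. Then it rejects with probability at most $\alpha$ for every pair $(M,i)$ in which $\xi_X$ has no atoms.*

A finite sample cannot exclude that $\xi_Y$ is an irregular function of $\xi_X$. In that case, a confounding-preserving intervention can create any dependence between $X$ and $\xi_Y$.

### 3.2 Rough densities

**Proposition 3.2 (Lower bound for rough densities).** *If $s\le1/2$ and $d\ge1$, there is $c>0$ such that $\mathcal R_n(cr_n)\to1$.*

In the construction, each small region of the covariate space may carry a faint random pattern in the conditional density of $\xi_Y$. Every pattern occurs twice in the training distribution. Under the null, it occurs zero or two times in the test distribution, which a garbling can arrange. Under the alternative, it occurs once or three times, and a garbling cannot supply the third copy. The two cases differ only in statistics that involve three test regions at once, and these are too noisy to be useful.

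### 3.3 Smooth densities

For $s>1/2$, a different obstruction dominates. It persists with unlimited training data.

**Proposition 3.3 (Lower bound for smooth densities).** *Let $s\ge1/2$. There is $c>0$ such that $\mathcal R_n(cr_n)\to1$ if $d\ge2$, and $\mathcal R_n(cr_n(\log n)^{-3/2})\to1$ if $d=1$. Both statements remain true if the test is given the model $M$.*

For $d\ge2$, the training distribution stores the words of a linear code whose length is of order $\log n$. Under the null, the test distribution is assembled from codewords. Under the alternative, it is assembled from a distant coset. The code and the coset agree in all moments up to order $c\log n$, yet their convex hulls are separated by a constant fraction of their size. This avoids the logarithmic loss of coordinatewise moment matching.

Propositions 3.2 and 3.3 use a one-dimensional hidden variable. They apply, for example, when $f$ is linear, $g$ is the identity and $A$ is uniform on $[-1,1]^d$. The constructed interventions are then support-reducing. The difficulty is therefore unrelated to identifying or extrapolating $f$.

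## 4 Learning the type of an intervention from data

A garbling expresses each section $q(x,\cdot)$ as a nonnegative combination of the sections $p(v,\cdot)$. Whether this is possible depends only on the inner products between sections, which can be easier to estimate than the sections themselves.

### 4.1 Algorithm

Let $\Pi_j$ be the orthogonal projection in $L^2[-1,1]$ onto piecewise polynomials of degree at most $\lceil s\rceil-1$ on $j$ equal intervals. Put $m:=\lceil r_n^{-1/s}\rceil$, and partition $[-1,1]^d$ into $J:=m^{d\lceil s\rceil}$ congruent cubes $D_1,\dots,D_J$.

**Algorithm 1.**

*Input:* training pairs $(X-\hat g(A),\,Y-\hat f(X))$, test pairs $(X,\,Y-\hat f(X))$, and a constant $C_0$.

1. Split both samples into halves of size $\lfloor n/2\rfloor$. From half $\iota\in\{1,2\}$, compute the projection density estimators $\hat p^\iota,\hat q^\iota$ associated with $\Pi_m^{\otimes(d+1)}$.
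2. For $a\le J$, let $\hat\mu^\iota_a$ and $\hat\mu^\iota_{J+a}$ be the averages of $\hat p^\iota(x,\cdot)$ and $\hat q^\iota(x,\cdot)$ over $x\in D_a$.
3. For $z,z'\le2J$, set $\hat G_{zz'}:=\frac12\langle\hat\mu_z^1,\hat\mu_{z'}^2\rangle+\frac12\langle\hat\mu_z^2,\hat\mu_{z'}^1\rangle$.
4. Minimize $\sum_zt_z$ over positive semidefinite matrices $G$ and vectors $t\ge0$ with $|G_{zz'}-\hat G_{zz'}|\le t_z+t_{z'}$ for all $z,z'$. Let $(\tilde G,\tilde t)$ be the minimizer of smallest norm.
5. For a column-stochastic $J\times J$ matrix $W$, put $w_a:=(-W_{a1},\dots,-W_{aJ},\mathbf 1_a)\in\mathbb R^{2J}$, where $\mathbf 1_a$ is the $a$th unit vector. Compute
$$T:=\min_W\frac1J\sum_{a=1}^J(w_a^\top\tilde Gw_a)^{1/2}.$$

*Output:* reject if $T>C_0r_n$.

Steps 4 and 5 are convex programs. For fixed $s$ and $d$, their size is polynomial in $n$.

### 4.2 Error guarantee

**Assumption 2 (Accuracy of the structural functions).** *The functions $\hat f,\hat g$ are fixed. The errors $|\hat f-f|$ on the training and test supports of $X$, and $\|\hat g-g\|$ on the support of $A$, are at most $\eta_n:=r_n^{1/\min(s,1)}$.*

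Estimators computed from a separate sample are covered by conditioning. We have $\sqrt n\,\eta_n\to\infty$ unless $d=1$ and $s<1/4$. Outside that case, estimators that are root-$n$ consistent uniformly on these supports satisfy the assumption with probability tending to one.

**Proposition 4.1 (Upper bound).** *There are $C_0,C,n_0$, depending only on $(s,d,L)$, with the following property. Under Assumptions 1 and 2 and for $n\ge n_0$, Algorithm 1 rejects with probability at most $1/n$ if $\Delta(P,Q)=0$, and with probability at least $1-1/n$ if $\Delta(P,Q)\ge Cr_n$.*

## 5 Discussion and future work

We have quantified how far the assumption on interventions in [10] can be replaced by evidence. Under Assumption 1, and if $d\ge2$ or $s\le1/2$, the number of observations needed to detect violations of size $\epsilon$ has the exact order $\epsilon^{-(2s+d+\beta)/s}(\log(1/\epsilon))^{1-\beta}$. If $d\ge2$ and $s\ge1/2$, extra training data do not reduce the order of the required test sample.

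Several questions remain. We have not determined the logarithmic factor for $d=1$ and $s>1/2$, where the covariate space has too little room for our code. Our test needs $s$ and $L$, and its threshold is not calibrated for small samples. Finally, $\Delta$ accounts for all bounded losses at once. Violations that matter for one particular loss, such as the squared loss, may be easier to detect.

## Appendix A Tools for the lower bounds

In both appendices, $n$ is large and constants depend only on $(s,d,L)$. Put $m=\lceil r_n^{-1/s}\rceil$ and $b:=\lceil m^\beta(\log n)^{1-\beta}\rceil$. Then

$$
m^{-s}\asymp r_n,\qquad m^{2s+d}b\asymp n,\qquad \log n\le b\le m,\qquad \log b\asymp\log n. \tag{1}
$$

Since $m^\beta(\log n)^{1-\beta}$ increases with $\beta$, we also have

$$
b^2\ge m\log n,\qquad b^{2s+1}\ge m^{2s}\log n. \tag{2}
$$

Up to constants, the first inequality is an equality if $s\le1/2$, and the second is an equality if $s\ge1/2$.

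We repeatedly use that any Markov kernel between Euclidean spaces can be realized by a measurable function of its argument and an independent uniform variable [14, Lemma 3.22].

### A.1 A family of densities

Fix a smooth even density $\pi$ supported in $[-1,1]$ that is constant and positive on $[0,1/2]$. Let $p_0:=\pi^{\otimes(d+1)}$, $\kappa:=p_0(0)\le1$ and $L_0:=1+\max\{\|p_0\|_\infty,\|p_0\|_{(s)}\}$. Fix a nonzero smooth function $\phi$ with support in $(0,1)$, $|\phi|\le1$ and $\phi(1-u)=-\phi(u)$.

For positive integers $l$ and $B$, divide $[0,1/2]^d$ into $N=l^d$ congruent cubes, and divide $[0,1/2]$ into $B$ equal intervals. Let $\Phi_a$ be $\phi^{\otimes d}$ translated and dilated to cube $a$, and let $\phi_j$ be $\phi$ translated and dilated to interval $j$. For $\theta\in\mathbb R^{N\times B}$ with rows $\theta_a$, define

$$
p_\theta(x,u):=p_0(x,u)+\sum_{a,j}\theta_{aj}\Phi_a(x)\phi_j(u).
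$$

Its $x$-marginal and its $u$-marginal are those of $p_0$. We write $\operatorname{rms}(\theta)$ for the root mean square of the entries.

**Lemma A.1.** *Let $\theta\in\mathbb R^{N\times B}$ and $\theta'\in\mathbb R^{N'\times B}$, where $N=l^d$ and $N'=l'^d$, have entries in $[-\kappa,\kappa]$.*

*(i) There is $c_*>0$ such that $\max(l,B)^s\operatorname{rms}(\theta)\le c_*$ implies $p_\theta\in\mathcal S$.*

*(ii) Suppose $\theta'=S\theta$, where $(|S_{a'a}|)$ has row sums at most $1$ and column sums at most $N'/N$. Then $p_{\theta'}$ is a garbling of $p_\theta$.*

*(iii) For a nonempty $\mathcal T\subseteq\{\pm1\}^B$, let $\|y\|_{\mathcal T}:=\max_{t\in\mathcal T}|\langle t,y\rangle|$. There is $c>0$, depending only on $\phi$ and $d$, such that*

$$
\Delta(p_\theta,p_{\theta'})\ge\frac cB\Big(\frac1{N'}\sum_{a'}\|\theta'_{a'}\|_{\mathcal T}-\frac1N\sum_a\|\theta_a\|_{\mathcal T}\Big).
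$$

*Proof.* (i) The bumps have disjoint supports. Hence $0\le p_\theta\le L_0$, and for $k\in\{0,\lceil s\rceil\}$ we have $\|p_\theta-p_0\|_{(k)}\le C\max(l,B)^k\operatorname{rms}(\theta)$. Hölder's inequality in the Fourier domain extends this bound to $k=s$.

(ii) There is a matrix $W\ge|S|$ with row sums $1$ and column sums $N'/N$. Indeed, the row deficits and the column deficits of $|S|$ have the same total. If this total is positive, add to $|S|$ the outer product of the two deficit vectors, divided by the total.

Define a kernel that fixes points outside $[0,1/2]^d$. It moves a point of cube $a$ to cube $a'$ of the second grid, by translation and dilation, with probability $W_{a'a}N/N'$. It then reflects the first coordinate about the centre of that cube with probability $(1-S_{a'a}/W_{a'a})/2$. The dilation multiplies densities by $N'/N$, and the reflection changes the sign of the bump. On cube $a'$, the resulting density is

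$$
\sum_a\Big(W_{a'a}\,p_0(x,u)+S_{a'a}\Phi_{a'}(x)\sum_j\theta_{aj}\phi_j(u)\Big)=p_{\theta'}(x,u).
$$

(iii) Let $\psi_t:=\sum_jt_j\phi_j$, so that $|\psi_t|\le1$. For a law $P$ on $\mathbb R^{d+1}$, let $\mathcal V(P)$ be the supremum of $\int\psi_{t(x)}(u)\,P(dx,du)$ over measurable maps $t:\mathbb R^d\to\pm\mathcal T$. For a density $p$,

$$
\mathcal V(p)=\int\max_{t\in\pm\mathcal T}\int\psi_t(u)p(x,u)\,du\,dx .
$$

A random choice of $t$ cannot improve on the maximum, so $\mathcal V(Kp)\le\mathcal V(p)$. Moreover, $\mathcal V$ is $2$-Lipschitz in total variation. Thus $2\Delta(p,q)\ge\mathcal V(q)-\mathcal V(p)$. Finally, $\int\phi_j\pi=0$ gives

$$
\mathcal V(p_\theta)=\frac{\|\phi\|_1^d\|\phi\|_2^2}{2^{d+1}NB}\sum_a\|\theta_a\|_{\mathcal T}.\qquad\square
$$

### A.2 Reduction to Poisson samples

**Lemma A.2.** *For each $n$, consider a null prior and an alternative prior on pairs $(\theta,\theta')$ with $p_\theta,p_{\theta'}\in\mathcal S$. Suppose that, with probability tending to one, $p_{\theta'}$ is a garbling of $p_\theta$ under the first, and $\Delta(p_\theta,p_{\theta'})\ge\epsilon_n$ under the second. Given $(\theta,\theta')$, draw independent Poisson processes with intensities $2np_\theta$ and $2np_{\theta'}$. If the total variation distance between the two mixture laws tends to zero, then $\mathcal R_n(\epsilon_n)\to1$. If $\theta$ is the same fixed matrix under both priors, this also holds when $M$ is known.*

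*Proof.* Let $H=\xi_Y$ have density $\pi$, and let $h_2(H,\varepsilon_X)$ realize the conditional law of $x$ given $u$ under $p_\theta$. Both noise terms have mean zero. If $p_{\theta'}=Kp_\theta$, realize $K$ by an intervention $X:=\varphi(\xi_X,I)$, which is confounding-preserving. Otherwise, let $X$ be a function of $(H,I)$ that realizes the conditional law of $x$ given $u$ under $p_{\theta'}$.

The data can be generated from $n$ draws of $p_\theta$, $n$ draws of $p_{\theta'}$ and independent copies of $A$. The sizes of the Poisson processes have a law free of $(\theta,\theta')$, and both are at least $n$ with probability tending to one. Selecting $n$ points at random from each process shows that the two mixture laws of the data are also at distance $o(1)$. The two error probabilities of any test therefore sum to at least $1-o(1)$. $\square$

Relative to intensity $2np_0$, the process with intensity $2np_\theta$ has likelihood ratio $\prod_{a,j}\Lambda_{aj}(\theta_{aj})$. Here, $\Lambda_{aj}(t)$ is the product of $1+t\Phi_a(x)\phi_j(u)/\kappa$ over the points $(x,u)$ of the process. Under the reference law, different cells $(a,j)$ are independent, and the exponential formula for Poisson processes gives

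$$
\mathbb E_0[\Lambda_{aj}(t)\Lambda_{aj}(t')]=\exp\Big(\frac{\gamma n\,tt'}{NB}\Big),\qquad\gamma:=\frac{\|\phi\|_2^{2d+2}}{2^d\kappa}. \tag{3}
$$

In particular, $\mathbb E_0\Lambda_{aj}(t)=1$. We bound total variation distances by half the $L^2$ distance between likelihood ratios.

## Appendix B Proofs

### B.1 Proof of Proposition 2.1

The map $(x,y)\mapsto(x,y-f(x))$ is a bijection, so we may work with $(X,\xi_Y)$ in place of $(X,Y)$.

Since $(A,I)$ is independent of $(\xi_X,\xi_Y)$, a confounding-preserving intervention yields $KP$, where $K(\cdot\mid v)$ is the law of $\varphi(A,g(A),v,I)$. Conversely, every kernel can be realized as $\varphi(\xi_X,I)$. Hence (a) and (b) are equivalent.

All models in (c) have the same $P$, so (b) implies (c). For the converse, take the model in which $H=\xi_X$ and $h_1(H,\varepsilon_Y)$ realizes the conditional law of $\xi_Y$ given $\xi_X$ under $P$. No intervention has access to $\varepsilon_Y$. Thus $X$ and $\xi_Y$ are conditionally independent given $\xi_X$, which gives (b).

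Finally, $\varepsilon_Y$ is independent of $(X,H)$ under every intervention. If $X$ is also independent of $H$, then it is independent of $\xi_Y$, and (b) holds with a constant kernel. $\square$

### B.2 Proof of Proposition 3.1

Let $k$ be large. Draw i.i.d. triples $(V_j,U_j,X_j)$, $j=1,\dots,k$, with $(V_j,U_j)\sim P$ and $(X_j,U_j)\sim Q$. This is possible because $P$ and $Q$ share their last marginal. Put $(V_0,U_0):=-\sum_{j=1}^k(V_j,U_j)$ and $X_0:=0$. Almost surely, $V_0,\dots,V_k$ are distinct.

Given these points, let $H$ be uniform on $\{0,\dots,k\}$ and set $(\xi_X,\xi_Y):=(V_H,U_H)$, which has mean zero. Consider the confounding-preserving intervention $X:=\varphi(\xi_X)$ with $\varphi(V_j)=X_j$. The test rejects with probability at most $\alpha$, also after averaging over the triples.

With probability at least $1-4n^2/k$, the $2n$ sampled values of $H$ are distinct and nonzero. Conditionally on this event, the averaged law of the data is their law under $(M,i)$. The rejection probability under $(M,i)$ is therefore at most $\alpha+4n^2/k$. Let $k\to\infty$. $\square$

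### B.3 Proof of Proposition 3.2

Use $l=B=m$ for both densities. Put $N=m^d$, $R=\lfloor N/6\rfloor$ and $\rho=c_0m^{-s}$, where $c_0$ is a small constant.

**The priors.** Draw independent uniform patterns $\omega_1,\dots,\omega_R\in\{\pm1\}^m$. Rows $2r-1$ and $2r$ of $\theta$ equal $\rho\omega_r$, and the other rows vanish. Independently, draw a uniformly random sequence $\tau_1,\dots,\tau_R$ of disjoint three-element subsets of $\{1,\dots,N\}$. Then draw subsets $E_r\subseteq\tau_r$ independently. They are uniform among the four subsets of even size under the null, and among the four subsets of odd size under the alternative. The rows of $\theta'$ in $E_r$ equal $\rho\omega_r$, and the other rows vanish. For small $c_0$, Lemma A.1(i) gives $p_\theta,p_{\theta'}\in\mathcal S$.

**The null.** Since $|E_r|\le2$, we have $\theta'=S\theta$ for a partial permutation matrix $S$. Lemma A.1(ii) applies.

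**The alternative.** Let $R_3$ be the number of indices $r$ with $|E_r|=3$, and let $\mathcal T$ consist of the corresponding patterns. By Hoeffding's inequality, with probability tending to one, $R_3\ge R/5$ and $|\langle\omega_r,\omega_{r'}\rangle|\le m/20$ for all $r\ne r'$. On this event,

$$
\sum_a\|\theta'_a\|_{\mathcal T}-\sum_a\|\theta_a\|_{\mathcal T}\ge\rho m\Big(3R_3-2R_3-\frac{2R}{20}\Big)\ge\frac{\rho mR}{10}.
$$

Lemma A.1(iii) gives $\Delta\ge c\rho$.

**The distance between the mixtures.** Let $\lambda:=\gamma n\rho^2/(Nm)$. Since $\beta=1/2$, (1) gives $\lambda^2m\le Cc_0^4\log n$. Choose $c_0$ so small that $25\lambda^2m\le\log N$.

We pass from the null to the alternative by changing the parity of one $E_r$ at a time. In step $r$, condition on $(\omega_{r'},\tau_{r'},E_{r'})$ for all $r'\ne r$. Then $\tau_r$ is uniform among the triples in a set of $N_1\ge N/2$ free test rows. The data outside these rows and the two training rows of pattern $r$ are independent of the rest. Their law does not depend on the parity of $E_r$, so we may discard them.

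Write $F_a(\omega):=\prod_j\Lambda_{aj}(\rho\omega_j)$ for a training row, and $F'_a(\omega)$ for a test row. Expanding $\prod_{a\in\tau}(F'_a-1)$ gives the sum over odd subsets of $\tau$ minus the sum over even subsets. The two conditional likelihood ratios therefore differ by

$$
\Gamma=\frac14\binom{N_1}{3}^{-1}\sum_\tau\mathbb E_\omega\Big[F_{2r-1}(\omega)F_{2r}(\omega)\prod_{a\in\tau}\big(F'_a(\omega)-1\big)\Big].
$$

Terms with different $\tau$ are orthogonal, because some centred independent factor occurs in only one of them. Let $\omega,\omega'$ be independent uniform patterns. By (3),

$$
\mathbb E_0\Gamma^2=\frac1{16}\binom{N_1}{3}^{-1}\mathbb E\Big[e^{2\lambda\langle\omega,\omega'\rangle}\big(e^{\lambda\langle\omega,\omega'\rangle}-1\big)^3\Big]\le CN^{-3}\cosh(5\lambda)^m\le CN^{-5/2}.
$$

The last step uses $\cosh(5\lambda)^m\le e^{25\lambda^2m/2}\le N^{1/2}$. By convexity and the triangle inequality, the two mixtures are at distance at most $CRN^{-5/4}\to0$. Lemma A.2 completes the proof. $\square$

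### B.4 Proof of Proposition 3.3

#### Case $d\ge2$

Put $\ell=\lfloor\log_2b\rfloor$, $k=\lfloor b/\ell\rfloor$, $B=k\ell$ and $\rho=c_0m^{-s}$. We view $\mathbb R^B$ as $k$ blocks of length $\ell$.

**The code.** We use the Gilbert–Varshamov argument. The set $\{1,\dots,\ell\}$ has at most $2^{0.47\ell}$ subsets of size at most $\ell/10$. Generate a subgroup of $\{\pm1\}^\ell$ by $\lfloor\ell/2\rfloor$ independent uniform elements. For a nonempty set $E$, the character $\omega\mapsto\prod_{j\in E}\omega_j$ is trivial on this subgroup with probability $2^{-\lfloor\ell/2\rfloor}$. Hence, for large $\ell$, there is a subgroup $\mathcal C_0$ with $|\mathcal C_0|\le2^{\ell/2}\le\sqrt b$ on which all characters with $1\le|E|\le\ell/10$ are nontrivial. These characters have mean zero on $\mathcal C_0$ and on each of its cosets.

The Hamming balls of radius $\ell/10$ around $\pm\mathcal C_0$ cover at most $2^{1+0.97\ell}<2^\ell$ points. Let $\mathcal C_1$ be the coset of an uncovered point. Then

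$$
|\langle\omega,\omega'\rangle|\le0.8\,\ell\qquad\text{for all }\omega\in\mathcal C_0,\ \omega'\in\mathcal C_1. \tag{4}
$$

**The priors.** The training matrix $\theta$ is fixed and has $N=b^d$ rows. Put $R:=\lfloor N/(k|\mathcal C_0|)\rfloor$. Since $d\ge2$, we have $R\to\infty$, and hence $kR|\mathcal C_0|/N\to1$. For each $j\le k$ and $\omega\in\mathcal C_0$, exactly $R$ rows equal $1.1k\rho\,\omega$ on block $j$ and zero elsewhere. We say that these rows have type $(j,\omega)$. The remaining rows vanish.

The test matrix has $N'=m^d$ rows $\theta'_a=\rho(\omega_{a1},\dots,\omega_{ak})$. The words $\omega_{aj}$ are independent. They are uniform on $\mathcal C_0$ under the null, and on $\mathcal C_1$ under the alternative.

Since $s\ge1/2$, we have $b^{2s}k\asymp b^{2s+1}/\log n\asymp m^{2s}$. Consequently,

$$
b^s\operatorname{rms}(\theta)\le1.1\,b^s\sqrt k\,\rho\le Cc_0,\qquad \|\theta\|_\infty\le Cc_0\sqrt k\,b^{-s}\le Cc_0,\qquad m^s\operatorname{rms}(\theta')=c_0 .
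$$

Thus $p_\theta,p_{\theta'}\in\mathcal S$ for small $c_0$.

**The null.** For each $j$, let row $a$ of $S$ put weight $1/(1.1kR)$ on every training row of type $(j,\omega_{aj})$. Then $\theta'=S\theta$, and the row sums of $S$ equal $1/1.1$.

The counts $\#\{a:\omega_{aj}=\omega\}$ are binomial with mean $N'/|\mathcal C_0|\ge m$. By Chernoff's bound, with probability tending to one, none exceeds $1.05$ times its mean. The column sums of $S$ are then at most $1.05N'/(1.1kR|\mathcal C_0|)\le N'/N$. Lemma A.1(ii) applies.

**The alternative.** Take $\mathcal T=\mathcal C_1^k$. Every test row satisfies $\|\theta'_a\|_{\mathcal T}=\rho B$. By (4), every training row satisfies $\|\theta_a\|_{\mathcal T}\le0.88\rho B$. Lemma A.1(iii) gives $\Delta\ge c\rho$.

**The distance between the mixtures.** The laws differ only in the $N'k$ blocks of the test process, which are independent under both mixtures. By (1), $\lambda:=\gamma n\rho^2/(N'B)\le Cc_0^2$, and we may assume $\lambda\le1$.

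For each of the $\ell$ cells in a block, write $\Lambda_j(\pm\rho)=\Lambda_j^e\pm\Lambda_j^o$. By (3), $\Lambda_j^e$ and $\Lambda_j^o$ are orthogonal, with squared norms $\cosh\lambda$ and $\sinh\lambda$. The mixture likelihood ratio of the block has the orthogonal expansion

$$
\sum_{E\subseteq\{1,\dots,\ell\}}\mathbb E\Big[\prod_{j\in E}\omega_j\Big]\prod_{j\in E}\Lambda_j^o\prod_{j\notin E}\Lambda_j^e .
$$

The coefficients with $|E|\le\ell/10$ agree for $\mathcal C_0$ and $\mathcal C_1$. The squared $L^2$ distance is therefore at most

$$
4\cdot2^\ell(\cosh\lambda)^\ell(\tanh\lambda)^{\ell/10}\le4\,(4\lambda^{1/10})^\ell .
$$

Since $\ell\asymp\log n$, this is at most $4n^{-4}$ if the constant $c_0$ is small enough. Summing over blocks bounds the total variation distance by $N'kn^{-2}\le C/n$. Lemma A.2 proves the claim.

#### Case $d=1$

We use the following consequence of [8, Lemma 1] and Bernstein's theorem on polynomial approximation of $|w|$. For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy

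$$
\delta:=\int|w|\,d\nu_1-\int|w|\,d\nu_0\ge c/k .
$$

Take $k=2\lceil\log n\rceil$, and let $\bar w\in(0,1]$ be the average of the two integrals.

Put $B=b$ and $\rho=c_0m^{-s}/\sqrt{\log n}$, so that $b^{s+1/2}\rho\le Cc_0$. Let $\theta$ be $b\rho\bar w$ times the $b\times b$ identity matrix. Let $\theta'=(\rho w_{aj})$ be an $m\times b$ matrix, where the $w_{aj}$ are i.i.d. from $\nu_0$ under the null and from $\nu_1$ under the alternative. Both $b^s\operatorname{rms}(\theta)$ and $\|\theta\|_\infty$ are at most $Cc_0$, and $m^s\operatorname{rms}(\theta')\le c_0$. So both densities lie in $\mathcal S$ for small $c_0$.

By Hoeffding's inequality, with probability tending to one, all row and column averages of $(|w_{aj}|)$ are within $\delta/4$ of their mean. Under the null, Lemma A.1(ii) then applies with $S=(w_{aj}/(b\bar w))$. Under the alternative, Lemma A.1(iii) with $\mathcal T=\{\pm1\}^b$ gives $\Delta\ge c\rho\delta\ge c'r_n(\log n)^{-3/2}$.

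Finally, $\lambda:=\gamma n\rho^2/(mb)\le1$. By (3), the squared $L^2$ distance between the mixture likelihood ratios of one cell is

$$
\sum_{j>k}\frac{\lambda^j}{j!}\Big(\int w^j\,d(\nu_1-\nu_0)\Big)^2\le\frac4{k!}.
$$

This decays faster than any power of $n$, and there are $mb\le Cn$ independent cells. Lemma A.2 completes the proof. $\square$

### B.5 Proof of Proposition 4.1

We use two standard results.

The first is the Bramble–Hilbert estimate combined with interpolation [7, Chapters 4 and 14]. For $p\in\mathcal S$, applying $\Pi_j$ in any one coordinate changes $p$ by at most $Cj^{-s}$ in $L^2$. Averaging over $j$ equal intervals changes it by at most $Cj^{-\min(s,1)}$. Over several coordinates, these bounds add.

The second follows from Bousquet's inequality [6]. Let $Z$ be a sum of i.i.d. centred vectors in a finite-dimensional Hilbert space, each of norm at most $M_0$. Let $v:=\sup_{\|y\|\le1}\mathbb E\langle y,Z\rangle^2$. Then, with probability at least $1-e^{-x}$,

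$$
\|Z\|\le2\,\mathbb E\|Z\|+\sqrt{2vx}+\tfrac43M_0x . \tag{5}
$$

Below, $\|\cdot\|$ is the norm of $L^2[-1,1]$.

**Step 1: the residuals.** We may set $\hat f=f$ outside the supports in Assumption 2. Given $A$, an input pair arises from the true pair by two operations. The first shifts $u$ by an $x$-dependent amount of size at most $\eta_n$. The second, needed only for training data, translates $x$ by at most $\eta_n$. Both preserve Lebesgue measure.

By Plancherel's identity, a translation of size $\eta_n$ changes a function in $L^2$ by at most $C\eta_n^{\min(s,1)}$ times its Sobolev norm. We apply this to each section $p(x,\cdot)$, using $\int\|p(x,\cdot)\|_{(s)}^2dx\le L^2$, and to $p$ itself. The same applies to $q$. After averaging over $A$, the input pairs have densities that are bounded by $L$ and are within $Cr_n$ of $p$ and $q$ in $L^2$.

**Step 2: discretization.** Let $\mu_a$ and $\mu_{J+a}$ be the averages of $p(x,\cdot)$ and $q(x,\cdot)$ over $D_a$. The corresponding densities $p^*,q^*$, which are piecewise constant in $x$, are within $Cr_n$ of $p,q$ in $L^2$. Define

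$$
T_0:=\min_W\frac1J\sum_a\Big\|\sum_zw_{az}\mu_z\Big\| .
$$

We claim that

$$
\Delta\le C(T_0+r_n),\qquad\text{and}\qquad\Delta=0\ \Longrightarrow\ T_0\le Cr_n. \tag{6}
$$

For the first claim, let $K$ move a point of $D_{a'}$ to a uniform point of $D_a$ with probability $W_{aa'}$. On $D_a$, the density of $Kp$ is $\sum_{a'}W_{aa'}\mu_{a'}$. Comparing it with $q^*$ by the Cauchy–Schwarz inequality gives the claim.

For the second, take kernels $K$ with $\mathrm{TV}(q,Kp)\to0$. We may assume that they take values in $[-1,1]^d$, since projecting onto this cube does not increase the distance. Let $W_{aa'}$ be the average of $K(D_a\mid v)$ over $v\in D_{a'}$, and put $y_a:=\int K(D_a\mid v)p(v,\cdot)\,dv$. Then

$$
\sum_a\Big\|y_a-\frac{2^d}J\sum_{a'}W_{aa'}\mu_{a'}\Big\|\le\int\|(p-p^*)(v,\cdot)\|\,dv\le Cr_n .
$$

Along the sequence of kernels, each $y_a-2^d\mu_{J+a}/J$ is uniformly bounded and tends to zero in $L^1$, hence also in $L^2$. This proves (6).

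**Step 3: concentration.** Write $\hat\mu_z^\iota=\bar\mu_z+e_z^\iota$, where $\bar\mu_z$ is the expectation. Put $\mu_z^\perp:=\bar\mu_z-\Pi_b\bar\mu_z$ and $\sigma^2:=m^d/n$. The projections are uniformly bounded on $L^\infty$. Step 1, the approximation bounds and Jensen's inequality give

$$
\frac1J\sum_z\|\bar\mu_z-\mu_z\|\le Cr_n,\qquad\frac1J\sum_z\|\mu_z^\perp\|\le Cb^{-s},\qquad\|\mu_z^\perp\|_\infty\le C. \tag{7}
$$

By (1) and (2),

$$
\sigma^2\log n+\sigma^2\sqrt{m\log n}+\sigma^2b+\sigma b^{-s}\sqrt{\log n}\le Cr_n^2. \tag{8}
$$

In particular, $\sigma$ and $\sigma^2\sqrt m$ decay polynomially in $n$.

For a fixed bounded function $y$, the inner product $\langle y,\hat\mu_z^\iota\rangle$ is a sample mean of terms $k_z(x)(\Pi_my)(u)$. Here, $|k_z|\le Cm^d$, and $k_z$ is supported on a cube of volume $(2/m)^d$. The mean has variance at most $C\sigma^2\|y\|^2$, and each observation contributes at most $C\sigma^2\|y\|_\infty$. We apply (5) with $x$ a large multiple of $\log n$. Outside an event whose probability is any prescribed negative power of $n$,

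$$
|\langle y,e_z^\iota\rangle|\le C\big(\sigma\|y\|\sqrt{\log n}+\sigma^2\|y\|_\infty\log n\big). \tag{9}
$$

For $j\in\{b,m\}$, the vector $\Pi_je_z^\iota$ has second moment at most $C\sigma^2j$. It also has $v\le C\sigma^2$ and $M_0\le C\sigma^2\sqrt j$. Since $j\ge\log n$, (5) gives, with the same probability,

$$
\|\Pi_be_z^\iota\|\le C\sigma\sqrt b,\qquad\|e_z^\iota\|=\|\Pi_me_z^\iota\|\le C\sigma\sqrt m. \tag{10}
$$

Applying (9) to the orthonormal Legendre polynomials on each of the $m$ intervals gives

$$
\|e_z^\iota\|_\infty\le C\big(\sigma\sqrt{m\log n}+\sigma^2m\log n\big).
$$

Now condition on the first halves of both samples, and apply (9) with $y=e_z^1$. This yields

$$
|\langle e_z^1,e_{z'}^2\rangle|\le C\sigma^2\sqrt{m\log n}\,\big(1+\sigma\log n+\sigma^2\sqrt m(\log n)^{3/2}\big)\le Cr_n^2. \tag{11}
$$

The number of indices is polynomial in $n$. With probability at least $1-1/n$, the bounds (10), (11) and (9) with $y=\mu_{z'}^\perp$ therefore hold for all $z,z'$ and $\iota$. We work on this event.

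**Step 4: the Gram matrix.** Put $\bar e_z:=(e_z^1+e_z^2)/2$ and $\mu_z^\circ:=\bar\mu_z+\Pi_b\bar e_z$. Let $G^\circ$ be the Gram matrix of the functions $\mu_z^\circ$. Expanding gives

$$
\hat G_{zz'}-G^\circ_{zz'}=\langle\mu_z^\perp,\bar e_{z'}\rangle+\langle\bar e_z,\mu_{z'}^\perp\rangle+\tfrac12\langle e_z^1,e_{z'}^2\rangle+\tfrac12\langle e_z^2,e_{z'}^1\rangle-\langle\Pi_b\bar e_z,\Pi_b\bar e_{z'}\rangle .
$$

By (8)–(11), the pair $(G^\circ,t^\circ)$ is feasible in step 4 of the algorithm for $t_z^\circ:=C(r_n^2+\sigma\|\mu_z^\perp\|\sqrt{\log n})$. By (7) and (8), $J^{-1}\sum_zt_z^\circ\le Cr_n^2$. The optimality of $\tilde t$ shows that $t:=\tilde t+t^\circ$ satisfies

$$
|\tilde G_{zz'}-G^\circ_{zz'}|\le t_z+t_{z'},\qquad\frac1J\sum_zt_z\le Cr_n^2 .
$$

**Step 5: conclusion.** For every column-stochastic $W$ and every $z$, we have $\sum_a|w_{az}|=1$. The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and the Cauchy–Schwarz inequality give

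$$
\frac1J\sum_a\Big|(w_a^\top\tilde Gw_a)^{1/2}-\Big\|\sum_zw_{az}\mu_z^\circ\Big\|\Big|\le\frac1J\sum_a\Big(2\|w_a\|_1\sum_z|w_{az}|t_z\Big)^{1/2}\le2\Big(\frac1J\sum_zt_z\Big)^{1/2}\le Cr_n .
$$

By (7), (8) and (10), we also have

$$
\frac1J\sum_a\Big\|\sum_zw_{az}(\mu_z^\circ-\mu_z)\Big\|\le\frac1J\sum_z\|\mu_z^\circ-\mu_z\|\le Cr_n .
$$

Both bounds are uniform in $W$, so $|T-T_0|\le Cr_n$. By (6), we can choose $C_0$ such that $\Delta=0$ implies $T\le C_0r_n$. Again by (6), $T>C_0r_n$ whenever $\Delta$ exceeds a sufficiently large multiple of $r_n$. $\square$

## References

[1] M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 50, 2022.

[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[3] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press, 1990.

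[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[5] G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018. arXiv:1702.03760.

[6] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

[7] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[8] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[9] S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1914.

[10] R. Christiansen, N. Pfister, M. E. Jakobsen, N. Gnecco and J. Peters. A causal framework for distribution generalization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44, 2022. arXiv:2006.07433.

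[11] O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. In *AISTATS*, 2019.

[12] N. Gnecco, J. Peters, S. Engelke and N. Pfister. Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805.

[13] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

[14] O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

[15] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1964.

[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[17] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

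[18] D. Rothenhäusler, N. Meinshausen, P. Bühlmann and J. Peters. Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B*, 83, 2021.

[19] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.
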